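# How Transformers Represent Arbitrary Hierarchies: Logarithmic Depth for Every PCFG

Claude

*Autonomous unpublished manuscript*

## Abstract

To predict the next token under a probabilistic context-free grammar (PCFG), a model must account for every derivation compatible with the prefix. Zhou, Wang & Yang (2026) showed that a Transformer of logarithmic depth can do this for balanced full-binary PCFGs, and left general PCFGs open. We resolve this question. For *every* PCFG, a causal Transformer with $2\lfloor\log_2T\rfloor+1$ layers and no padding computes the next-token distribution at all prefixes of length at most $T$. The width is $O(T^4)$, or $O(T^{13/4+\delta})$ with fast matrix multiplication. The computation is exact with linear attention, and arbitrarily accurate at a fixed size with softmax attention. The network runs Newton's method on the parse chart, doubling the length of the correctly parsed spans every two layers. We also show that width linear in $T$ suffices for all depth-bounded PCFGs. For balanced grammars of depth $K$, we reduce the width from exponential to linear in $K$, and show that $o(K)$ layers suffice at width $2^{o(K)}$.

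## 1. Introduction

A Transformer produces each next-token distribution in one pass through a fixed stack of layers. The syntactic structure behind that distribution can be much deeper than the stack, and the prefix may admit exponentially many analyses. PCFGs make this tension precise: they define a correct distribution at every prefix, so one can ask how large a Transformer must be to compute it.

Zhou et al. (2026) answer this question for balanced full-binary PCFGs. A grammar of depth $K$ in this class generates strings of length $T=2^K$. Their Transformer has $K+1$ layers and width linear in $T$, and its last layer uses $K+2$ heads and $K+1$ successive MLPs (or one MLP of unspecified size). Since all derivations have the same shape, the constituent boundaries can be wired into the attention. This excludes recursion, as well as the grammars with rules of lengths two and three in their main experiments. Their Appendix A lists general PCFGs as an open problem.

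Other constructions address parts of this problem. Zhao et al. (2023) run the inside–outside algorithm in a bidirectional Transformer with $2T-1$ layers. Jerad et al. (2026) recognize every context-free language with $O(\log T)$ layers, but append $O(T^6)$ padding tokens and compute no probabilities. Nandakumar et al. (2026) predict the set of valid next tokens for a class of bounded-depth grammars, with size proportional to the number of tree shapes.

In this work, we remove every assumption on the grammar while keeping logarithmic depth, causal attention and the full next-token distribution. The inside chart solves a quadratic equation, which we solve by Newton's method. The inverse Jacobian is triangular with respect to the right endpoints of spans. Its rows can therefore be distributed over the positions, where causal attention multiplies them.

**Main contributions**.

- We construct, for every PCFG, a next-token predictor with $2\lfloor\log_2T\rfloor+1$ layers and width $O(T^{13/4+\delta})$. For linear attention with square activation, where the construction is exact, this depth is optimal up to a constant factor.
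- We show that every depth-$K$ PCFG with rules of length at most $b$ needs only $K\lceil\log_2b\rceil+1$ layers and width linear in $T$, however many tree shapes it has.
- We improve the balanced case to $K$ layers with two heads, one MLP per layer and width $O(K)$. Alternatively, $(1+o(1))K/\log_2K$ layers suffice at width $2^{o(K)}$.

## 2. Preliminaries

### 2.1. Probabilistic Context-Free Grammar

**Definition 2.1** (PCFG). A *weighted grammar* $\mathcal G=(\mathcal N,\Sigma,\mathcal R,S,p)$ has finitely many rules $A\to\gamma$, with $A\in\mathcal N$, $\gamma\in(\mathcal N\cup\Sigma)^*$ and weights $p(A\to\gamma)\ge0$. It is a *PCFG* if the weights of the rules of each nonterminal sum to one. Its size is $|\mathcal G|=|\Sigma|+\sum_{A\to\gamma}(1+|\gamma|)$.

A PCFG has *depth $K$* if $\mathcal N=\mathcal N_1\sqcup\dots\sqcup\mathcal N_K$ with $\mathcal N_K=\{S\}$, and symbols of $\mathcal N_k$ rewrite to strings over $\mathcal N_{k-1}$, where $\mathcal N_0=\Sigma$. It is *balanced full-binary* if, in addition, every right-hand side has length two.

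General PCFGs may have ambiguity, recursion, unary cycles and rules producing the empty string $\lambda$. Let $f_A(x)$ be the total weight of the finite derivation trees with root $A$ and yield $x$. For a terminal $a$, let $f_a(x)=\mathbf 1\{x=a\}$. The *prefix probability* of $x$ is $\pi(x)=\sum_yf_S(xy)$, and $x$ is *viable* if $\pi(x)>0$. For viable $x$, the next-token distribution is

$$p_{\mathcal G}(a\mid x)=\frac{\pi(xa)}{\pi(x)}\quad(a\in\Sigma),\qquad p_{\mathcal G}(\texttt{EOS}\mid x)=\frac{f_S(x)}{\pi(x)}.\tag{1}$$

### 2.2. Transformers

The input is $x_0=\texttt{BOS},x_1,\dots,x_t$. Each position starts with the sum of a token embedding and a positional embedding. A layer computes

$$\tilde h=h+\mathrm{MHA}(h),\qquad h'=\tilde h+\mathrm{FFN}(\tilde h).$$

At position $j$, a head returns $\sum_{q\le j}a_{jq}W^Vh_q$. In *softmax attention*, $a_{j\cdot}$ is the softmax of the scores $\langle W^Qh_j,W^Kh_q\rangle$ over $q\le j$. In *linear attention*, $a_{jq}$ is the score itself. An output projection combines the heads. The FFN has one hidden layer, whose activation $\sigma$ is either $z^2$ or any smooth non-polynomial function, such as GELU.

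As in Theorem D.5 of Zhou et al. (2026), a linear readout gives nonnegative scores, which are divided by their sum. We omit layer normalization, as that theorem does, and restore it in Remark B.4. The *width* is the largest of the residual dimension, the FFN hidden size, and the sum of the head dimensions in a layer.

**Definition 2.2** (Realization). A PCFG is *realized up to length $T$* with $L$ layers and width $W$ if, for every $\epsilon>0$, some softmax Transformer of this size has $\ell_1$ error at most $\epsilon$ from (1) on all viable prefixes of length at most $T$.

The size may not depend on $\epsilon$. This is the sense in which the construction of Zhou et al. is exact, since it sends a scale in the attention scores to infinity.

## 3. Local-to-Global Parsing for General PCFGs: A Theoretical Account

> **Question.** Does logarithmic depth suffice for next-token prediction when the shape and height of the derivation are unrestricted?

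### 3.1. Main Results

The formal versions of the next three theorems appear in Appendix B.8.

**Theorem 3.1** (Informal; general PCFGs). *Every PCFG is realized up to length $T$ with $2\lfloor\log_2T\rfloor+1$ layers and width $O(T^{13/4+\delta})$, for any $\delta>0$. The hidden constant is polynomial in $|\mathcal G|$. With linear attention and square activation, the output is exact.*

The depth does not depend on the grammar. At $T=2^K$, passing from balanced grammars to all grammars raises it only from $K+1$ to $2K+1$. Bounded derivation depth permits much narrower networks.

**Theorem 3.2** (Informal; depth-bounded PCFGs). *Every depth-$K$ PCFG with rules of length at most $b$, where $b\ge2$, is realized up to length $T$ with $K\lceil\log_2b\rceil+1$ layers and width $O(|\Sigma||\mathcal G|T)$.*

**Theorem 3.3** (Informal; balanced PCFGs). *Every balanced full-binary PCFG of depth $K$ with at most $n$ symbols per level is realized with $K$ layers, two heads per layer and width $O(K+n^3)$. For fixed $n$ and non-polynomial activation, it is also realized with $(1+o(1))K/\log_2K$ layers and width $2^{o(K)}$.*

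Theorem 3.2 establishes the extension anticipated in Remark 4.3 of Zhou et al. (2026), with a number of heads independent of $T$. Theorem 3.3 shows that one layer per grammar level is not necessary. For the architecture in which Theorem 3.1 is exact, however, its depth has the right order.

**Proposition 3.4**. *There is a PCFG for which any linear-attention Transformer with square activation, of any width, needs at least $\log_6(T-1)$ layers to achieve $\ell_1$ error below $1$ on all viable prefixes of length $T\ge2$.*

### 3.2. Proof Sketch

**From prefixes to a quadratic equation**. After enlarging the grammar, the numerators in (1) become ordinary inside weights. The chart $X_A(i,j)=f_A(x_{i+1}\cdots x_j)$ then satisfies $X=Y+c(X,X)$, where $Y$ contains the spans of length one and $c$ is bilinear.

**Local-to-global doubling**. Iterating this equation directly may gain only one token of span length per round. Newton's method doubles the span length, but needs the inverse of $I-J$, where $J$ is the Jacobian. Computing this inverse afresh in each round would take order $\log^2T$ layers in total. We instead maintain an approximate inverse and double its accuracy along with that of the chart (Lemma B.5).

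**Causal multiplication**. The inverse is a matrix indexed by pairs of spans. An entry can be nonzero only if the first span ends no earlier than the second. We store at position $j$ the rows for spans ending at $j$. A matrix product then involves a sum over positions $q\le j$, which attention performs. Fast matrix multiplication is applied only to the left endpoints and grammar symbols, so it preserves causality (Lemma B.6). Each round has two attention stages and two local multiplication stages, and fits in two layers (Lemma B.7).

> **Answer.** Yes. For every PCFG, two causal layers double the length of the spans that are parsed correctly, at all prefixes simultaneously.

## 4. Conclusion and Discussion

We have shown that logarithmic-depth Transformers can represent the next-token distribution of every PCFG, with width polynomial in the context length. The width can be made linear for depth-bounded grammars and logarithmic for balanced ones.

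Like the theorem they extend, our results concern real arithmetic and networks built for a given context length. The softmax weights grow as the error decreases, and we do not bound the precision they require. Proposition 3.4 does not cover softmax attention, and we prove no lower bound on width. Whether linear width and logarithmic depth can be achieved together for all PCFGs remains open.

## Impact Statement

This is a theoretical study of expressivity. It makes no claim about which algorithms trained models learn.

## A. Related Work

**Context-Free Grammars and Parsers**. Prefix probabilities were computed by Jelinek & Lafferty (1991) and Stolcke (1995). Lemma B.1 is a variant of the prefix grammar of Pasti et al. (2026), and Lemma B.2 is the usual removal of empty and unary rules. The matrix view of the chart is due to Valiant (1975).

Parallel parsing through derivations with one gap goes back to Ruzzo (1980) and Rytter (1985), with an arithmetic counterpart in Valiant et al. (1983). These methods also offer a route to $O(\log T)$ layers at some polynomial width: copy the prefix into each position and run a parallel parser in the FFNs. That route multiplies matrices of order $T^2$ within one position, at width about $T^{2\tau}$ for matrix multiplication exponent $\tau$. Our causal layout gives $T^{\tau+1}$, with two layers per doubling.

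**Transformers and Context-Free Language Generation**. The closest result is Theorem D.5 of Zhou et al. (2026), whose bottom-up pass we retain in Appendix B.7. Zhao et al. (2023) already store chart columns at positions and multiply inside probabilities with attention. Garnier-Brun et al. (2024) implement belief propagation on a fixed tree for masked prediction. The recognizer of Jerad et al. (2026) has constant width and logarithmic precision and works for all lengths, properties that our construction lacks. Logarithmic-depth simulations of automata appear in Liu et al. (2023) and Rizvi et al. (2024). Merging levels to save a $\log\log T$ factor is a standard circuit technique (Chandra et al., 1984).

**Newton's Method and Arithmetic in Networks**. Etessami & Yannakakis (2009) and Esparza et al. (2010) apply Newton's method to grammar equations. Updating the inverse along with the solution is due to Ulm (1967) and Hald (1975), and Pivoteau et al. (2012) use this idea for power series. Lemma B.5 adapts the analysis to span length. Appendix B.2 uses known devices for linearizing softmax (Giannou et al., 2023), multiplying with smooth activations (Lin et al., 2017), and bypassing layer normalization (Akyürek et al., 2023).

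## B. A Constructive Transformer for General PCFGs

Throughout, fix $T\ge1$ and an input $x_1\cdots x_T$. Shorter prefixes can be extended arbitrarily, since all computations are causal.

### B.1. Problem Setting: From Prefixes to Inside Weights

**Lemma B.1** (Continuation grammar). *For every PCFG $\mathcal G$ there is a weighted grammar $\mathcal G'$ with at most $m=O(|\Sigma||\mathcal G|)$ symbols and rules, right-hand sides of length at most two, and all inside weights at most one. It has symbols $S^a$ such that*

$$f_{S^a}(x)=\pi(xa)\quad(a\in\Sigma),\qquad f_{S^{\texttt{EOS}}}(x)=f_S(x).$$

*If $\mathcal G$ has depth $K$ and rules of length at most $b$, where $b\ge2$, then the symbols of $\mathcal G'$ have heights in $\{0,\dots,K\lceil\log_2b\rceil\}$ that strictly decrease from the left to the right side of every rule.*

*Proof.* Replace each long rule by a binary tree of rules of minimum height, using fresh symbols whose rules have probability one. This preserves the original inside weights and gives the stated heights.

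Let $\zeta_C=\sum_yf_C(y)\le1$. For every symbol $A$, including terminals, and every $a\in\Sigma$, add a nonterminal $A^a$. Add the following rules, summing the weights of any that coincide:

- $a^a\to\lambda$, with weight $1$;
- for each rule $A\to B$ of weight $p$, the rule $A^a\to B^a$ with weight $p$;
- for each rule $A\to BC$ of weight $p$, the rules $A^a\to BC^a$ and $A^a\to B^a$, with weights $p$ and $p\zeta_C$.

In a tree with root $A$ and yield $xay$, mark terminal leaf number $|x|+1$. Keep the path to this leaf and the subtrees on its left. Sum over $y$ and over the subtrees on its right, so that each right subtree with root $C$ contributes $\zeta_C$. What remains are the derivations of $x$ from $A^a$, with their weights. Hence $f_{A^a}(x)=\sum_yf_A(xay)\le1$. Set $S^{\texttt{EOS}}=S$, and give $A^a$ the height of $A$. $\square$

**Lemma B.2** (Quadratic recursion). *There are finite constants $c_A^{BC}\ge0$, indexed by symbols of $\mathcal G'$, such that for $|x|\ge2$,*

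$$f_A(x)=\sum_{B,C}c_A^{BC}\sum_{x=uv,\ u,v\ne\lambda}f_B(u)f_C(v).$$

*Proof.* In a tree with yield $x$, the nodes lying above all terminal leaves form a path from the root. The last such node has two children $B,C$, both with nonempty yield. Cutting off their subtrees leaves a tree with two unexpanded sibling leaves $B,C$ and no other nonempty leaves. This decomposition is bijective, and the weights multiply.

Let $c_A^{BC}$ be the total weight of such remainders. If $f_B(u)f_C(v)>0$ for some nonempty $u,v$, it is finite, because $c_A^{BC}f_B(u)f_C(v)\le f_A(uv)\le1$. Otherwise the pair contributes nothing, and we set $c_A^{BC}=0$. $\square$

### B.2. Attention Programs and Their Implementation

We describe all three constructions as *programs*. Position $j$ holds a fixed positional code $e_j$, from which the constant $1$ can be read linearly, and a register vector $g_j$. Initially $g_j$ contains the one-hot code of $x_j$ (zero for `BOS`) and is otherwise zero.

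A *step* first performs any number of *reads* in parallel. In each read, $v_q\in\mathbb R^d$ is a linear function of $(g_q,e_q)$. There are two kinds.

- A **weighted sum** returns $\sum_{q=0}^ju_j[q]\,v_q$, where $u_j\in\mathbb R^{T+1}$ is linear in $(g_j,e_j)$. It requires one-hot positional codes and costs $T+1+d$.
- A **lookup** returns $v_{\iota(j)}$ for a fixed address $\iota(j)\in\{0,\dots,j\}$. It requires $j$, $j^2$ and $\iota(j)$ to be coordinates of $e_j$, and costs $d+2$.

The step then forms *monomials*. A monomial of degree $r$ is a product of $r$ linear forms in $g_j$, $e_j$ and the reads, and costs $2^r$. Finally, $g_j$ is replaced by a linear function of $g_j$, $e_j$, the reads and the monomials. All linear maps are shared across positions. The cost of the step is the sum of these costs and $\dim(g_j,e_j)$.

A program *predicts* $\mathcal G$ if a linear readout of the final $(g_t,e_t)$ is a positive multiple of $p_{\mathcal G}(\cdot\mid x_{1:t})$ for every viable prefix with $t\le T$.

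**Lemma B.3** (Implementation). *Suppose a program with $L$ steps, each of cost at most $W$, predicts $\mathcal G$.*

1. *$\mathcal G$ is realized with $L$ layers and width $O(W)$, using two heads per weighted sum and one per lookup. Any smooth non-polynomial activation works, and $z^2$ works if all degrees are at most two.*
2. *If all reads are weighted sums and all degrees are at most two, a linear-attention Transformer of this size with square activation computes (1) exactly.*

*Proof.* The residual stream holds $g_j$, $e_j$ and a buffer, which is zero between layers. Attention writes the reads into the buffer. The FFN adds the change in $g_j$ and subtracts the buffer, using $O(W)$ extra monomials of degree one.

For part 2, a weighted sum is a linear-attention head with query $u_j$, key $e_q$ and value $v_q$. The identity $yz=\frac14\big((y+z)^2-(y-z)^2\big)$ gives all monomials, taking $z=1$ for degree one.

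For part 1, we first approximate each sublayer on its exact inputs, of which there are finitely many.

**Lookups.** The scores $M(2\iota(j)q-q^2)$ have a unique maximum at $q=\iota(j)$. Let $M\to\infty$.

**Weighted sums.** By causality, $v_0$ does not depend on the input. The term $u_j[0]v_0$ is thus linear in $(g_j,e_j)$ and can be absorbed into the linear forms of the FFN. Replacing $v_q$ by $v_q-e_q[0]v_0$, we may assume $v_0=0$. The head with query $(M,\eta u_j[1],\dots,\eta u_j[T])$ and key $e_q$ returns

$$o_j(\eta,M)=\frac{\sum_{q=1}^j\exp(\eta u_j[q])\,v_q}{\exp(M)+\sum_{q=1}^j\exp(\eta u_j[q])}.$$

Two such heads suffice, because

$$\lim_{\eta\to0}\lim_{M\to\infty}\frac{\exp(M)}{\eta}\big(o_j(\eta,M)-o_j(0,M)\big)=\sum_{q=1}^ju_j[q]\,v_q.$$

**Monomials.** Choose $\xi$ with $\sigma^{(r)}(\xi)\ne0$. Applying the fundamental theorem of calculus $r$ times gives

$$\sum_{I\subseteq[r]}(-1)^{r-|I|}\sigma\Big(\xi+\eta\sum_{i\in I}y_i\Big)=\eta^ry_1\cdots y_r\int_{[0,1]^r}\sigma^{(r)}\Big(\xi+\eta\sum_i\theta_iy_i\Big)\,d\theta.$$

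After division by $\eta^r\sigma^{(r)}(\xi)$, this combination of $2^r$ hidden units tends to $y_1\cdots y_r$ as $\eta\to0$.

**Composition.** Fix $\epsilon'>0$ and choose the sublayers from last to first. Suppose those after sublayer $i$ have been chosen so that, when started on exact states, they give every score with error less than $\epsilon'$. They define a continuous map, and there are finitely many exact states. The same strict bound therefore holds after prepending a sufficiently accurate version of sublayer $i$.

Once all sublayers are chosen, add $\epsilon'$ to every score. On viable prefixes the scores are now positive and within $2\epsilon'$ of their targets, whose sum is positive. For small enough $\epsilon'$, the error after normalization is at most $\epsilon$. $\square$

*Remark* B.4 (Layer normalization). Part 1 also holds with layer normalization, with gain and bias, after each sublayer. Append the coordinates $(-\sum_ih_i,M,-M)$ to a state $h\in\mathbb R^d$, and let the output projections maintain the first of them. The mean is zero and the variance is $(2M^2+O(1))/(d+3)$. With gain $M\sqrt{2/(d+3)}$, normalization multiplies the first $d+1$ coordinates by $1+O(M^{-2})$. Zero gain and a bias set the last two to the constants needed by the next normalization. Each normalization is thus one more approximate sublayer in the composition argument.

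### B.3. Inductive Proof of Span Doubling

An *item* is a triple $(A,i,j)$, where $A$ is a symbol of $\mathcal G'$ and $0\le i<j\le T$. Let $\mathcal V$ be the space of real arrays $Z_A(i,j)$ indexed by items, extended by zero to $i\ge j$. Define

$$c(Z,W)_A(i,j)=\sum_{B,C}c_A^{BC}\sum_qZ_B(i,q)\,W_C(q,j),\qquad J_ZW=c(Z,W)+c(W,Z).$$

Let $X_A(i,j)=f_A(x_{i+1}\cdots x_j)$ on items. Let $Y$ agree with $X$ when $j=i+1$ and vanish elsewhere. Lemma B.2 gives

$$X=Y+c(X,X).\tag{2}$$

We maintain an array $Z\in\mathcal V$ and a linear operator $U$ on $\mathcal V$, starting from $Z=Y$ and $U=I$. One *round* replaces $(Z,U)$ by $(Z',U')$, where

$$H=(I-J_Z)U,\qquad R=Y+c(Z,Z)-Z,\tag{3}$$

$$U'=2U-UH,\qquad Z'=Z+U'R.\tag{4}$$

**Lemma B.5** (Span doubling). *After $\lfloor\log_2T\rfloor$ rounds, $Z=X$.*

*Proof.* Let $\mathcal V_d$ consist of the arrays that vanish whenever $j-i<d$. Then $\mathcal V_1=\mathcal V$, $\mathcal V_{T+1}=0$ and $c(\mathcal V_a,\mathcal V_d)\subseteq\mathcal V_{a+d}$. Let $\mathcal M_d$ consist of the operators mapping $\mathcal V_a$ into $\mathcal V_{a+d}$ for every $a\ge1$. Then $\mathcal M_a\mathcal M_d\subseteq\mathcal M_{a+d}$, and $J_W\in\mathcal M_d$ for $W\in\mathcal V_d$.

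We claim that after $k$ rounds, with $d=2^k$,

$$U\in\mathcal M_0,\qquad D:=Z-X\in\mathcal V_{2d},\qquad\Delta:=I-U(I-J_X)\in\mathcal M_d.$$

**Base case.** For $k=0$, we have $U=I$, $D=-c(X,X)\in\mathcal V_2$ and $\Delta=J_X\in\mathcal M_1$.

**Inductive step.** Equations (3) and (4) give $U'\in\mathcal M_0$. Since $J_Z=J_X+J_D$ and $J_D\in\mathcal M_{2d}$,

$$I-U'(I-J_Z)=\big(I-U(I-J_Z)\big)^2=(\Delta+UJ_D)^2\in\mathcal M_{2d}.$$

It follows that

$$\Delta':=I-U'(I-J_X)=(\Delta+UJ_D)^2-U'J_D\in\mathcal M_{2d}.$$

By (2), $R=-(I-J_X)D+c(D,D)$. Therefore

$$Z'-X=\Delta'D+U'c(D,D)\in\mathcal V_{4d}.$$

This proves the claim. For $k=\lfloor\log_2T\rfloor$ we have $2^{k+1}\ge T+1$, so $D=0$. $\square$

### B.4. Matrix Products with Causal Attention

Call $\tau\in[2,3]$ *feasible* if, for every $N$, there are $\rho=O(N^\tau)$ pairs of real linear forms $\phi_\kappa,\psi_\kappa$ and real matrices $C_\kappa$ such that

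$$PQ=\sum_{\kappa=1}^{\rho}\phi_\kappa(P)\psi_\kappa(Q)\,C_\kappa\qquad\text{for all }P,Q\in\mathbb R^{N\times N}.\tag{5}$$

The ordinary product shows that $3$ is feasible. More generally, every $\tau\le3$ above the matrix multiplication exponent $\omega$ is feasible (Bürgisser et al., 1997, Chapter 15). A complex decomposition suffices, since taking real parts multiplies $\rho$ by at most four. OpenAI (2026) proved $\omega\le9/4$ over $\mathbb C$; see also Li (2026, Theorem 3.6). These facts are needed only to lower our width exponent below $4$.

**Lemma B.6** (Causal block product). *Suppose the $N\times N$ matrices $P_{j0},\dots,P_{jT}$ and $Q_{j0},\dots,Q_{jT}$ are linear functions of the state at position $j$. There are weighted sums of total cost $O(N^\tau T)$ from which position $j$ obtains linearly all the matrices $\sum_{q\le j}P_{jq}Q_{ql}$, for $0\le l\le T$.*

*Proof.* For each $\kappa$, take $u_j[q]=\phi_\kappa(P_{jq})$ and $v_q=(\psi_\kappa(Q_{ql}))_{l=0}^T$. This read costs $2(T+1)$, and its $l$-th coordinate is $\sum_{q\le j}\phi_\kappa(P_{jq})\psi_\kappa(Q_{ql})$. Multiply by $C_\kappa$, sum over $\kappa$, and apply (5). $\square$

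We also need to *gather* vectors $v_q\in\mathbb R^N$. For each $p$, the weighted sum with $u_j[q]=\mathbf 1\{q=p\}$ returns $\mathbf 1\{p\le j\}v_p$. Position $j$ thus receives $v_0,\dots,v_j$ in separate slots, at total cost $O(T(T+N))$.

### B.5. Two Layers per Round

**Representation.** Use one-hot positional codes. Let $N\le mT$ be the number of pairs $(A,i)$ with $0\le i<T$. The $j$-th *column* of $Z\in\mathcal V$ is the vector $z_j\in\mathbb R^N$ with $z_j[A,i]=Z_A(i,j)$. We use the same lowercase convention for other arrays.

An operator $U$ has blocks $U_{jq}\in\mathbb R^{N\times N}$, so that column $j$ of $UW$ is $\sum_qU_{jq}w_q$. Rows and columns that do not correspond to items are zero. Call $U$ *causal* if $U_{jq}=0$ for $q>j$.

**Target invariant.** Between rounds, $U$ is causal, and position $j$ stores $y_j$, $z_j$ and $U_{j0},\dots,U_{jT}$. This takes $O(N^2T)$ registers.

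**Lemma B.7**. *One step establishes the invariant for $Z=Y$ and $U=I$. Two steps perform a round and preserve it. Each step costs $O(N^\tau T)$ and uses only weighted sums and monomials of degree at most two.*

*Proof.* **Initialization.** Set

$$y_j[A,i]=z_j[A,i]=e_j[i+1]\sum_{a\in\Sigma}f_A(a)\mathbf 1\{x_j=a\}.$$

For $U=I$, the block $U_{jq}$ is diagonal, with entry $\mathbf 1\{i<q\}e_j[q]$ at $(A,i)$. This is linear in $e_j$.

**First step: equation (3).** Define the $N\times N$ matrices

$$\Lambda_j[(A,i),(C,p)]=\mathbf 1\{p\le j\}\sum_Bc_A^{BC}Z_B(i,p),$$

$$\Theta_{jq}[(A,i),(B,p)]=\mathbf 1\{p=i\}\sum_Cc_A^{BC}Z_C(q,j).$$

For $W\in\mathcal V$, column $j$ of $c(Z,W)$ is $\Lambda_jw_j$, because $W_C(p,j)=0$ for $p\ge j$. Column $j$ of $c(W,Z)$ is $\sum_{q\le j}\Theta_{jq}w_q$. Hence

$$H_{jl}=U_{jl}-\Lambda_jU_{jl}-\sum_{q\le j}\Theta_{jq}U_{ql},\qquad r_j=y_j+\Lambda_jz_j-z_j.$$

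In particular, $H$ is causal.

Each $\Theta_{jq}$ is linear in $z_j$, so Lemma B.6 supplies the sum over $q$. In parallel, gather the columns of $Z$. The matrix $\Lambda_j$ is a linear function of the gathered slots, which already contain the factor $\mathbf 1\{p\le j\}$. By (5), the $T+1$ products $\Lambda_jU_{jl}$ take $O(N^\tau T)$ quadratic monomials, and $\Lambda_jz_j$ takes $N^2$ more. Store $r_j$ and the blocks $H_{jl}$.

**Second step: equation (4).** Lemma B.6 makes

$$U'_{jl}=2U_{jl}-\sum_{q\le j}U_{jq}H_{ql}$$

a linear function of the registers and reads, and $U'$ is causal. In parallel, gather the columns of $R$. Then $z'_j=z_j+\sum_{q\le j}U'_{jq}r_q$ takes $(T+1)N^2$ quadratic monomials.

Since $\tau\ge2$ and $N\ge T$, every cost above is $O(N^\tau T)$. $\square$

### B.6. Linear Width for Depth-Bounded PCFGs

**Lemma B.8**. *A depth-$K$ PCFG with rules of length at most $b$, where $b\ge2$, is predicted in $K\lceil\log_2b\rceil+1$ steps of cost $O(mT)$. Each step uses at most $m$ weighted sums, and monomials of degree at most two.*

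*Proof.* Here we include empty spans. For each symbol $A$ of $\mathcal G'$, let $X_A$ be the upper triangular matrix with entries $f_A(x_{i+1}\cdots x_j)$ for $0\le i\le j\le T$. Position $j$ stores column $j$ of these matrices. For a nonterminal $A$, conditioning on the first rule gives

$$X_A=p(A\to\lambda)I+\sum_Bp(A\to B)X_B+\sum_{B,C}p(A\to BC)X_BX_C.\tag{6}$$

The first step handles height zero. For terminals, $X_a(i,j)=e_j[i+1]\mathbf 1\{x_j=a\}$, with $e_j[T+1]=0$. The other matrices of height zero are multiples of $I$, whose column $j$ is $e_j$.

Each later step evaluates (6) at the next height. Column $j$ of $X_BX_C$ is $\sum_{q\le j}X_C(q,j)X_B(\cdot,q)$, which is one weighted sum of cost $2(T+1)$. At the end, position $t$ reads out the entries $X_{S^a}(0,t)$. By Lemma B.1, these are the numerators in (1). $\square$

### B.7. Smaller Networks for Balanced PCFGs

Here we work with $\mathcal G$ itself. We carry the unfinished constituent upward along with the finished ones, which removes the need for a final rollout.

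**Lemma B.9**. *Let $\mathcal G$ be balanced full-binary of depth $K$, with $T=2^K$ and $n=\max_{0\le k\le K}|\mathcal N_k|$. For each integer $1\le s\le K$, it is predicted in $\lceil K/s\rceil$ steps of cost $O(2^sK+n(2n)^{2^s})$. Each step uses at most $2(2^s-1)$ lookups, and monomials of degree at most $2^s$.*

*Proof.* **Target invariant.** At level $k$, position $j$ holds vectors $\alpha_k(j)$ and $\beta_k^a(j)$ for $a\in\Sigma$, indexed by $A\in\mathcal N_k$.

- If $j$ is a positive multiple of $2^k$, then $\alpha_k(j)[A]=f_A(x_{j-2^k+1}\cdots x_j)$. Otherwise $\alpha_k(j)=0$.
- If $j<T$, then $\beta_k^a(j)[A]=\sum_yf_A(x_{i+1}\cdots x_jay)$, where $i=2^k\lfloor j/2^k\rfloor$. Also $\beta_k^a(T)=0$.

At level zero, $\alpha_0(j)$ is the token code, and $\beta_0^a(j)$ is $\mathbf 1\{j<T\}$ times the unit vector of $a$. Both are linear in the initial state if the positional code contains $1$ and $\mathbf 1\{j=T\}$.

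**One step.** We pass from level $k$ to $k'=\min(k+s,K)$. Put $r=2^{k'-k}\ge2$. For $A\in\mathcal N_{k'}$, define the multilinear map

$$\Gamma(v_1,\dots,v_r)[A]=\sum_{B_1,\dots,B_r\in\mathcal N_k}\Pr[A\Rightarrow^*B_1\cdots B_r]\prod_{l=1}^rv_l[B_l].$$

Let $i'=2^{k'}\lfloor j/2^{k'}\rfloor$ and $\mu(j)=\lfloor(j-i')/2^k\rfloor\in\{0,\dots,r-1\}$. For $1\le l<r$, perform two lookups:

- $w_l=\alpha_k(i'+l2^k)$, if $l\le\mu(j)$;
- $w'_l=\alpha_k(j-(r-l)2^k)$, if $j$ is a positive multiple of $2^{k'}$.

When its condition fails, a lookup uses address $0$ and returns zero. Then

$$\alpha_{k'}(j)=\Gamma(w'_1,\dots,w'_{r-1},\alpha_k(j)),$$

$$\beta_{k'}^a(j)=\Gamma(w_1,\dots,w_{r-1},\beta_k^a(j))+\sum_{l=0}^{r-2}\mathbf 1\{\mu(j)=l\}\,\Gamma(w_1,\dots,w_l,\beta_k^a(j),\mathbf 1,\dots,\mathbf 1).$$

The first identity is the inside recursion at boundaries, and both sides vanish elsewhere. For the second, let $j<T$. The first $\mu(j)$ descendants at level $k$ are fully observed, and the next one contains position $j+1$. The remaining descendants are unconstrained, so each has total probability one. The first term needs no indicator, because $w_{r-1}=0$ unless $\mu(j)=r-1$. At $j=T$, both sides vanish.

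**Cost and readout.** The term with index $l$ has at most $n^{l+1}$ monomials of degree $l+2\le r$. Each of the other terms has at most $n^r$ monomials of degree $r$. Over all $a$, their cost is $O(n(2n)^r)$, which also bounds the cost of the registers and lookups. The positional code contains $1$, $j$, $j^2$, $\mathbf 1\{j=T\}$, and all addresses and indicators, for $O(2^sK)$ coordinates in total.

The readout returns $\beta_K^a(t)[S]$ for $a\in\Sigma$, and $\mathbf 1\{t=T\}$ for `EOS`. Every generated string has length $T$, so this is a positive multiple of (1) on viable prefixes. $\square$

### B.8. Main Theorems: Next-Token Prediction

**Theorem B.10** (General PCFGs). *Let $\mathcal G$ be any PCFG, let $T\ge1$, and let $\tau$ be feasible. For every activation allowed in Section 2.2, $\mathcal G$ is realized up to length $T$ with*

$$2\lfloor\log_2T\rfloor+1\ \text{ layers and width }\ O\big((|\Sigma||\mathcal G|)^\tau\,T^{\tau+1}\big).$$

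*The constant depends only on $\tau$. A linear-attention Transformer of this size with square activation computes (1) exactly. It consists of an initial layer followed by repetitions of one two-layer block.*

*Proof.* Apply Lemma B.7 for $\lfloor\log_2T\rfloor$ rounds, all of which use the same two steps. By Lemma B.5, position $t$ then holds column $t$ of $X$. For $a\in\Sigma\cup\{\texttt{EOS}\}$, read out

$$z_t[S^a,0]+f_{S^a}(\lambda)\,e_t[0]=f_{S^a}(x_{1:t}),$$

where the second term handles the empty prefix. By Lemma B.1, these scores equal $\pi(x_{1:t})\,p_{\mathcal G}(a\mid x_{1:t})$ on viable prefixes. Now apply Lemma B.3 with $N=O(|\Sigma||\mathcal G|T)$. $\square$

Taking $\tau=3$ gives width $O(T^4)$ without any external result. Taking $\tau=9/4+\delta$ for small $\delta>0$ gives Theorem 3.1.

**Theorem B.11** (Depth-bounded and balanced PCFGs).

1. *Every depth-$K$ PCFG with rules of length at most $b$, where $b\ge2$, is realized up to length $T$ with $K\lceil\log_2b\rceil+1$ layers, $O(|\Sigma||\mathcal G|)$ heads per layer and width $O(|\Sigma||\mathcal G|T)$. This holds for every allowed activation. Linear attention with square activation gives exact outputs.*
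2. *Let $\mathcal G$ be balanced full-binary of depth $K$, with at most $n$ symbols at each level $0,\dots,K$. For each integer $1\le s\le K$, it is realized up to length $2^K$ with $\lceil K/s\rceil$ layers, at most $2(2^s-1)$ heads per layer and width $O(2^sK+n(2n)^{2^s})$. This holds for every smooth non-polynomial activation, and for $z^2$ when $s=1$.*

*Proof.* Apply Lemma B.3 to Lemmas B.8 and B.9. $\square$

Part 1 is Theorem 3.2. Theorem 3.3 follows from part 2 by taking $s=1$, and then $s=\lfloor\log_2(K/\log_2K)\rfloor$ for large $K$. For fixed $n$, the latter choice gives width $2^{O(K/\log K)}$.

*Proof of Proposition 3.4.* We use the parity argument of Minsky & Papert (1969). Give probability $1/3$ to each of the rules

$$S\to0S\mid1A\mid\#0,\qquad A\to0A\mid1S\mid\#1.$$

For every $y\in\{0,1\}^{T-1}$, the prefix $y\#$ is viable, and its next token is the parity of $y$. Let $F(y)$ be the network's score for $0$ minus its score for $1$. An $\ell_1$ error below one gives the correct token probability above $1/2$. Hence $(-1)^{\sum_iy_i}F(y)>0$ for all $y$.

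The sum $\sum_y(-1)^{\sum_iy_i}F(y)$ is therefore positive. This sum vanishes for every polynomial of degree less than $T-1$, since each of its monomials omits a variable.

The embeddings are affine in $y$. Linear attention multiplies the degree by at most three, and a square-activation FFN by at most two. With $L$ layers, $F$ has degree at most $6^L$, so $6^L\ge T-1$. $\square$
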